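\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ft}{\widetilde F}
\newcommand{\Lag}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\tR}{\tau_{\mathcal R}}
\newcommand{\tP}{\tau_{\psi}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Error Bounds and Relaxed Directional Tolerances\\ for Inexact Adjoint Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the gradient of a simulation-constrained objective can be recovered from state and adjoint solves that stop at residual tolerances $\tR$ and $\tP$. The usual adjoint formula has an error of order $\tau=\max\{\tR,\tP\}$. For possibly nonlinear problems with Lipschitz derivatives of order $p\ge1$, a corrected formula built from the same kind of solves is shown to have an error of order $\tau\tR^{p/(p+1)}+\tR\tau^{(p-1)/p}$, which is $\tau^{2-1/p}$ for equal tolerances. A matching lower bound holds for every pair of tolerances and any number of solves, both for estimating a gradient and for finding a stationary point. The estimate leads to a convergent general direction method that needs neither problem constants nor exact objective values. For a fixed number of design variables, it reaches gradient norm $\eps$ with $O(\eps^{-1-1/(2p)})$ solves, whose state and adjoint tolerances are of orders $\eps^{(p+1)/(2p)}$ and $\eps^{1/2}$ or larger. The case $p=1$ covers the hypotheses of Macedo and Bueno, whose analysis requires both tolerances to be of order $\eps$.
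\end{abstract}

\section{Introduction}\label{sec:intro}

In shape optimization and in many other simulation-constrained problems, a short vector of design parameters determines a large discrete state. The airfoil problem of Macedo and Bueno \cite{MB26}, for instance, has twelve design variables, while its state comprises a mesh and a flow field. Evaluating the residual of such a model is cheap. Solving the state and adjoint equations is expensive, and both solves are stopped at residual tolerances $\tR$ and $\tP$.

For residuals that are affine in the state, \cite[Theorem 3.10]{MB26} bounds the error of the resulting adjoint gradient by $D_{\mathcal R}\tR+D_\psi\tP$. Convergence of general direction methods follows when both tolerances are sufficiently small multiples of the gradient norm. Linear estimates of this type also underlie the adaptive methods of \cite{BN18,MB25,SMRE}, the a posteriori bounds of \cite{ER23}, and the recent account in \cite[Section 3.4.9]{BCS26}. They describe one particular formula. The question considered here concerns the solves themselves: what is the smallest gradient error that given tolerances permit, and how loose may the tolerances be if a prescribed stationarity level is to be reached?

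It is known that first-order errors can be cancelled. The Lagrangian gives objective values with a second-order error \cite{PG00}. Keil et al.\ \cite{KMOSV} use it as a trust-region model on reduced-basis states and adjoints. Gradient errors of quadratic or product form have been obtained by differentiating the solver \cite{APM20}, by adding a Newton step \cite{YPCA}, and by estimating sensitivities separately in a statistical setting \cite{EZKAB}. These gradient corrections require more than vectors that pass the two residual tests.

The contribution of this paper is a sharp answer when only such vectors are available. The computed states and adjoints are interpolated on a small stencil of designs and inserted into the Lagrangian. If the data have Lipschitz derivatives of order $p$ and $\tau=\max\{\tR,\tP\}$, the gradient of this model has an error of order
\begin{equation}\label{eq:E}
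 E=\max\bigl\{\tau\,\tR^{p/(p+1)},\ \tR\,\tau^{(p-1)/p}\bigr\}.
\end{equation}
No deterministic method using these solves can guarantee a smaller order. The estimate holds on a whole ball, so one stencil serves many descent steps and the total number of solves also has a lower order. The table lists the resulting orders for a target gradient norm $\eps$. The last entry of its first row is the count implied by the descent inequality of \cite{MB26}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & gradient error & sufficient $(\tR,\tP)$ & solves\\
\hline
\cite{MB26} & $\tR+\tP$ & $(\eps,\ \eps)$ & $\eps^{-2}$\\
$p=1$ (covers \cite{MB26}) & $\tR+\tP\tR^{1/2}$ & $(\eps,\ \eps^{1/2})$ & $\eps^{-3/2}$\\
$p=2$ & $\tR\tau^{1/2}+\tau\tR^{2/3}$ & $(\eps^{3/4},\ \eps^{1/2})$ & $\eps^{-5/4}$\\
any $p$ & $E$ & $(\eps^{(p+1)/(2p)},\ \eps^{1/2})$ & $\eps^{-1-1/(2p)}$\\
\hline
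\end{tabular}
\end{center}
For comparison, the bound for regularization methods of order $p$ is $O(\eps^{-1-1/p})$ exact evaluations of the reduced objective and its derivatives \cite{BGMST}. The method below additionally uses $O(\eps^{-2})$ evaluations of the Lagrangian and its gradient, which involve no solve. Its constants depend on the number of design variables.

Several ingredients are classical. The doubling of the approximation order in a stationary Lagrangian is the mechanism behind the $2n+1$ and $2n+2$ rules of perturbation theory \cite{HJ88}. Interpolation of inexact lower-level outputs is used in derivative-free bilevel optimization \cite{ER20}. The decrease test that triggers a change of tolerances is modeled on direct search \cite{KLT03}, and the matrices in the lower bounds are built by a resisting-oracle argument as in \cite{Nem92}. The new results are the law \eqref{eq:E}, its optimality, and the convergence and complexity theorems derived from it.

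Section~\ref{sec:reduced} defines the model, and Section~\ref{sec:error} proves the error estimate. Section~\ref{sec:method} states the descent method, which is analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} summarizes the results and their limits.

\section{Reduced functions and the interpolated Lagrangian}\label{sec:reduced}

Let $\Omega\subseteq\RR^m$ be open and convex, and let $F:\Omega\times\RR^n\to\RR$ and $R:\Omega\times\RR^n\to\RR^n$ be the objective and the residual. The partial Jacobians of $R$ are denoted by $R_z$ and $R_y$. Norms are Euclidean or induced, and $\mathbb B_h[x]$ is the closed ball of radius $h$ about $x$. The state $u(z)$ satisfies $R(z,u(z))=0$. The reduced objective and the Lagrangian are
\[
 \Ft(z)=F(z,u(z)),\qquad \Lag(z,y,\psi)=F(z,y)-\psi\tr R(z,y).
\]
When $R_y(z,u(z))$ is nonsingular, the exact adjoint $\lambda(z)$ and the reduced gradient are given by
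\begin{equation}\label{eq:adjoint}
 \nabla_y\Lag(z,u(z),\lambda(z))=0,\qquad
 \nabla\Ft(z)=\nabla_z\Lag(z,u(z),\lambda(z)).
\end{equation}

A \emph{solver call} at $z$, with tolerances $\tR,\tP\in(0,1]$, returns a pair $(y,\psi)$ such that
\begin{equation}\label{eq:solver}
 \norm{R(z,y)}\le\tR,\qquad \norm{\nabla_y\Lag(z,y,\psi)}\le\tP.
\end{equation}
The returned pair need not depend continuously on $z$. The usual inexact adjoint gradient is $\nabla_z\Lag(z,y,\psi)$.

For an integer $\nu\ge1$, let $X_\nu$ consist of the points $\xi\in\nu^{-1}\mathbb N_0^m$ whose coordinates sum to at most one. These $\binom{m+\nu}{\nu}$ points lie in the unit ball. Arbitrary values on $X_\nu$ are interpolated by a unique polynomial of total degree at most $\nu$ \cite{Nic72}. Let $\ell_\xi$, $\xi\in X_\nu$, be the Lagrange basis. Given a center $x$ and a radius $h$, call the solver at each point $x+h\xi$ to obtain $(y_\xi,\psi_\xi)$, and define
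\begin{equation}\label{eq:model}
\begin{gathered}
 Y(z)=\sum_{\xi\in X_\nu}\ell_\xi\Bigl(\frac{z-x}{h}\Bigr)y_\xi,\qquad
 \Psi(z)=\sum_{\xi\in X_\nu}\ell_\xi\Bigl(\frac{z-x}{h}\Bigr)\psi_\xi,\\
 \M(z)=\Lag(z,Y(z),\Psi(z)).
\end{gathered}
\end{equation}
The \emph{corrected adjoint gradient} is
\begin{equation}\label{eq:corrected}
 \nabla\M(z)=\nabla_z\Lag(z,Y,\Psi)+(DY)\tr\nabla_y\Lag(z,Y,\Psi)-(D\Psi)\tr R(z,Y).
\end{equation}
Its first term is the usual formula, and the other two weight the adjoint and state residuals. Once the stencil has been computed, $\M$ and $\nabla\M$ are evaluated without solving any equation.

If only $\nabla\M(x)$ is wanted, $1+\nu m$ calls suffice. Indeed, on each coordinate line through $x$, the polynomials $Y$ and $\Psi$ are determined by the $\nu+1$ nodes on that line.

\section{Error propagation for corrected adjoint gradients}\label{sec:error}

This section bounds the errors of $\M$ and $\nabla\M$. The residual is allowed to be nonlinear in the state.

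\subsection{Regularity assumptions and preliminary bounds}

\begin{assumption}[Regularity of order $p$]\label{ass:reg}
The maps $F$ and $R$ are of class $C^p$ for an integer $p\ge1$. The state map $u$ is continuous, and $\norm{R_y(z,u(z))^{-1}}\le\kappa$ on $\Omega$. For every $\rho>0$ there is a constant $\Lambda_\rho$ such that, on the tube
\[
 \{(z,y): z\in\Omega,\ \norm{y-u(z)}<\rho\},
\]
the derivatives of $F$ and $R$ of orders $1,\dots,p$ are bounded by $\Lambda_\rho$ and locally Lipschitz with constant $\Lambda_\rho$.
\end{assumption}

\begin{assumption}[Branch selection]\label{ass:branch}
Every state returned by the solver satisfies $\norm{y-u(z)}\le2\kappa\tR$ and $\norm{R_y(z,y)^{-1}}\le2\kappa$.
\end{assumption}

For an affine residual $R=A(z)y-b(z)$, Assumption~\ref{ass:branch} follows from \eqref{eq:solver}. In that case, Assumptions 3.1--3.5 of \cite{MB26} imply Assumption~\ref{ass:reg} with $p=1$ on every bounded $\Omega$. The results for $p=1$ therefore need no hypothesis beyond those of \cite[Theorem 3.10]{MB26}.

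For a nonlinear residual, Assumption~\ref{ass:branch} holds as soon as $\norm{y-u(z)}<\min\{1,1/(2\kappa\Lambda_1)\}$. The inverse is then bounded by a Neumann series, and Taylor's formula gives $\norm{y-u}\le\kappa\tR+\frac12\kappa\Lambda_1\norm{y-u}^2$.

In this section, $C$ denotes constants that depend only on $m$, $p$, $\kappa$, and $(\Lambda_\rho)_{\rho>0}$. Throughout the paper, $\tau=\max\{\tR,\tP\}$.

\begin{lemma}[Regularity of the exact solutions]\label{lem:reg}
Under Assumptions~\ref{ass:reg} and~\ref{ass:branch}, the maps $Du,\dots,D^pu$ and $\lambda,\dots,D^{p-1}\lambda$ are bounded by $C$ and $C$-Lipschitz on $\Omega$. The gradient $\nabla\Ft$ is Lipschitz with a constant $0<L\le C$. Every solver output satisfies $\norm{\psi-\lambda(z)}\le C\tau$.
\end{lemma}
\begin{proof}
By the implicit function theorem, $u$ is $C^p$, and along its graph
\[
 Du=-R_y^{-1}R_z,\qquad \lambda=(R_y\tr)^{-1}\nabla_yF.
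\]
In particular, $u$ is Lipschitz. Repeated differentiation writes each of the listed maps, and also $\nabla\Ft$, as a finite sum of products of $R_y^{-1}$ and of derivatives of $F$ and $R$ of orders $1,\dots,p$, evaluated on the graph. Each factor is bounded and locally Lipschitz in $z$ with a uniform constant. Convexity of $\Omega$ makes the Lipschitz bounds global. Finally,
\[
 R_y(z,y)\tr(\psi-\lambda)=\nabla_y\Lag(z,y,\lambda)-\nabla_y\Lag(z,y,\psi).
\]
By \eqref{eq:adjoint} and \eqref{eq:solver}, the right-hand side has norm at most $C\norm{y-u}+\tP$. Assumption~\ref{ass:branch} gives the last claim.
\end{proof}

\subsection{State, adjoint, and gradient-error estimates on a ball}

Assumptions~\ref{ass:reg} and~\ref{ass:branch} are in force for the rest of the section. Let $1\le\nu\le p$, $0<h\le1$, and $\mathbb B_h[x]\subset\Omega$. Define
\[
 \alpha=\tR+h^{\nu+1},\qquad \beta=\tau+h^{\min\{\nu+1,p\}},\qquad
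 T(z)=\begin{cases}0,&p=1,\\ D\lambda(z),&p\ge2.\end{cases}
\]
Note that $\alpha\le\beta\le2$. The case distinction is needed because $\lambda$ may fail to be differentiable when $p=1$.

\begin{lemma}[Interpolation error]\label{lem:interp}
On $\mathbb B_h[x]$,
\[
 \norm{Y-u}+h\norm{DY-Du}\le C\alpha,\qquad
 \norm{\Psi-\lambda}+h\norm{D\Psi-T}\le C\beta.
\]
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $u$ of degree $\nu$ at $x$. By Lemma~\ref{lem:reg}, $\norm{u-P}+h\norm{Du-DP}\le Ch^{\nu+1}$ on the ball. Interpolation reproduces $P$, so
\[
 Y(z)-P(z)=\sum_{\xi\in X_\nu}\ell_\xi\Bigl(\frac{z-x}{h}\Bigr)\bigl(y_\xi-P(x+h\xi)\bigr).
\]
Each vector $y_\xi-P(x+h\xi)$ has norm at most $C\alpha$. The polynomials $\ell_\xi$ and their gradients are bounded by $C$ on the unit ball. Hence $\norm{Y-P}+h\norm{DY-DP}\le C\alpha$, and the first estimate follows.

For the second, take the Taylor polynomial $P$ of $\lambda$ of degree $\min\{\nu,p-1\}$. It satisfies
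\[
 \norm{\lambda-P}+h\norm{T-DP}\le Ch^{\min\{\nu+1,p\}}.
\]
This includes $p=1$, where $P$ is constant and $T=DP=0$. The same argument now applies, with $\norm{\psi_\xi-\lambda(x+h\xi)}\le C\tau$.
\end{proof}

\begin{lemma}[Product estimate]\label{lem:product}
On $\mathbb B_h[x]$,
\[
 |\M-\Ft|\le C\alpha\beta,\qquad \norm{\nabla\M-\nabla\Ft}\le C\alpha\beta/h.
\]
\end{lemma}
\begin{proof}
Fix $z$ in the ball and omit it from $u,\lambda,Y,\Psi,T$. By Lemma~\ref{lem:interp}, the segment from $(z,u)$ to $(z,Y)$ lies in a tube of radius $C$. Both residuals vanish at $(z,u,\lambda)$, so
\begin{equation}\label{eq:res}
 \norm{R(z,Y)}\le C\alpha,\qquad \norm{\nabla_y\Lag(z,Y,\Psi)}\le C\beta.
\end{equation}
The value error is
\[
 \M(z)-\Ft(z)=\bigl[\Lag(z,Y,\lambda)-\Lag(z,u,\lambda)\bigr]-(\Psi-\lambda)\tr R(z,Y).
\]
The bracket is bounded in absolute value by $C\alpha^2$, because $\nabla_y\Lag(z,u,\lambda)=0$. The last term is bounded by $C\alpha\beta$. This proves the first estimate.

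For the gradient, keep $z$ fixed and define
\[
 G(y)=\nabla_z\Lag(z,y,\lambda)+(Du)\tr\nabla_y\Lag(z,y,\lambda)-T\tr R(z,y).
\]
Then $G(u)=\nabla\Ft(z)$. Since $\Lag$ is affine in its last argument, \eqref{eq:corrected} gives the identity
\begin{align*}
 \nabla\M(z)-\nabla\Ft(z)
 ={}&\bigl[G(Y)-G(u)\bigr]-\bigl[R_z(z,Y)+R_y(z,Y)Du\bigr]\tr(\Psi-\lambda)\\
 &+(DY-Du)\tr\nabla_y\Lag(z,Y,\Psi)-(D\Psi-T)\tr R(z,Y).
\end{align*}
The matrix $R_z(z,y)+R_y(z,y)Du$ vanishes at $y=u$, so the second term has norm at most $C\alpha\beta$. By Lemma~\ref{lem:interp} and \eqref{eq:res}, the third and fourth terms have norm at most $C\alpha\beta/h$.

It remains to bound the first term. If $p=1$, then $G$ is Lipschitz on the segment and $\beta\ge h$. Thus $\norm{G(Y)-G(u)}\le C\alpha\le C\alpha\beta/h$. If $p\ge2$, then $DG$ is Lipschitz on the segment, and
\[
 DG(u)\tr=D_z\nabla_y\Lag+(\nabla^2_{yy}\Lag)\,Du-R_y\tr D\lambda,
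\]
with all terms evaluated at $(z,u,\lambda)$. This is the derivative of $z\mapsto\nabla_y\Lag(z,u(z),\lambda(z))$, which vanishes identically by \eqref{eq:adjoint}. Hence $\norm{G(Y)-G(u)}\le C\alpha^2\le C\alpha\beta/h$.
\end{proof}

The radius is now chosen as large as possible while the truncation errors stay below the solver errors. Unless stated otherwise, models use $\nu=p$ and
\begin{equation}\label{eq:scales}
 h=\min\bigl\{\tR^{1/(p+1)},\ \tau^{1/p}\bigr\},\qquad V=\tR\tau,\qquad E=V/h.
\end{equation}
This $E$ is the quantity in \eqref{eq:E}. Since $h^2\ge\min\{\tR,\tau^2\}\ge V$,
\begin{equation}\label{eq:order}
 E\le V^{1/2}\le h\le1.
\end{equation}

\begin{theorem}[Corrected reduced-gradient error]\label{thm:main}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:branch} hold. There is $K>0$, depending only on $m$, $p$, $\kappa$, and $(\Lambda_\rho)$, such that for all $\tR,\tP\in(0,1]$, every center with $\mathbb B_h[x]\subset\Omega$, and all solver outputs,
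\[
 |\M(z)-\Ft(z)|\le KV,\qquad \norm{\nabla\M(z)-\nabla\Ft(z)}\le KE,\qquad z\in\mathbb B_h[x].
\]
\end{theorem}
\begin{proof}
The choice \eqref{eq:scales} gives $\alpha\le2\tR$ and $\beta\le2\tau$. Apply Lemma~\ref{lem:product}.
\end{proof}

One always has $E\le\tau$. For $p=1$, $E=\max\{\tR,\tP\tR^{1/2}\}$, so the adjoint term of \cite[Theorem 3.10]{MB26} gains a factor $\tR^{1/2}$. For equal tolerances, $E=\tau^{2-1/p}$. It matters that the vectors are interpolated: difference quotients of corrected objective values, which have error $O(\tau^2)$, give only the bound $\min_h(\tau^2/h+h^p)\asymp\tau^{2-2/(p+1)}$.

\subsection{Relaxed directional tolerance}

\begin{corollary}[Directional tolerance]\label{cor:dir}
In the setting of Theorem~\ref{thm:main}, let $\zeta>0$, $z\in\mathbb B_h[x]$, $g=\nabla\M(z)$, and $\eta=\min\{1,\zeta\norm g/K\}$. If
\begin{equation}\label{eq:dir}
 \tR\le\eta^{(p+1)/(2p)},\qquad \tP\le\eta^{1/2},
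\end{equation}
then $\norm{g-\nabla\Ft(z)}\le\zeta\norm g$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:dir} implies $\tau\le\eta^{1/2}$. Both entries of the maximum in \eqref{eq:E} are therefore at most $\eta$, and $KE\le\zeta\norm g$.
\end{proof}

The conclusion is the relative-error condition of \cite[Assumption 4.2]{MB26}. Consequently, the three convergence theorems of \cite[Section 5]{MB26} apply to the corrected gradient with \eqref{eq:dir} in place of tolerances proportional to $\norm g$. Used in this way, however, the estimate requires the constant $K$, and the Armijo rule of \cite{MB26} requires exact values of $\Ft$. The next section removes both requirements and reuses each stencil.

\section{A general direction method with reusable models}\label{sec:method}

The directions are those of \cite[Assumption 4.1]{MB26}, taken with respect to the model gradient.

\begin{assumption}[General directions]\label{ass:dir}
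There are $c_1',c_2'>0$ such that the direction $s$ chosen for a model gradient $g$ satisfies $c_1'\norm g^2\le-g\tr s$ and $\norm s\le c_2'\norm g$.
\end{assumption}

With $\mu=c_1'/c_2'$, which may be taken in $(0,1]$, these inequalities imply
\begin{equation}\label{eq:angle}
 -g\tr s\ge\mu\norm g\norm s,\qquad \norm s\ge c_1'\norm g.
\end{equation}

\begin{algorithm}\label{alg}
Choose $z=z_0$, $t^0>0$, $\theta,\sigma\in(0,1)$, and a sequence of tolerance pairs in $(0,1]^2$. Stage $j=0,1,\dots$ uses the $j$th pair and the associated values $h=h_j$, $V=V_j$, $E=E_j$ from \eqref{eq:scales}. It starts from the current iterate $z$.
\begin{enumerate}
\item Set $x=z$ and build a model $\M$ centered at $x$.
\item Compute $g=\nabla\M(z)$ and a direction $s$. If $s=0$, end the stage. Otherwise try
\[
 t=\theta^i\min\{t^0,\ h/(2\norm s)\},\qquad i=0,1,\dots,
\]
for as long as $t\norm s\ge E/2$. At the first trial with
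\[
 \M(z+ts)\le\M(z)+\sigma t\,g\tr s,
\]
replace $z$ by $z+ts$. If no trial is accepted, end the stage.
\item If $\norm{z-x}<h/2$, return to Step 2. Otherwise build a model $\M^+$ centered at $z$. If $\M^+(z)\le\M(x)-V$, replace $(x,\M)$ by $(z,\M^+)$ and return to Step 2. If not, end the stage.
\end{enumerate}
The output $\hat z_j$ of the stage is a point at which Step 2 found the smallest $\norm g$ of that stage.
\end{algorithm}

The algorithm uses the order $p$ but none of the constants $\kappa$, $\Lambda_\rho$, $K$, $L$. Step 2 always starts within distance $h/2$ of the center, so all its trial points lie in $\mathbb B_h[x]$.

\begin{assumption}[Domain and lower boundedness]\label{ass:dom}
The closed unit ball about each iterate is contained in $\Omega$, and $\Ft\ge\Ft_{\inf}>-\infty$ on $\Omega$.
\end{assumption}

The first condition is automatic for $\Omega=\RR^m$. For bounded $\Omega$, it plays the role of the compact design set in \cite[Section 3.3]{MB26}. In this section and the next, Assumptions~\ref{ass:reg}, \ref{ass:branch}, \ref{ass:dir}, and~\ref{ass:dom} hold, and the positive constants $c,C$ may also depend on $c_1',c_2',t^0,\theta,\sigma$.

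\begin{lemma}[Safeguarded backtracking]\label{lem:search}
Each execution of Step 2 makes at most $C$ trials. An accepted displacement $d=ts$ satisfies
\begin{equation}\label{eq:decrease}
 \M(z)-\M(z+d)\ge\sigma\mu\norm g\norm d\ge cE^2.
\end{equation}
If the stage ends in Step 2, then $\norm g\le CE$.
\end{lemma}
\begin{proof}
Every trial displacement has $\norm d\ge E/2$. Theorem~\ref{thm:main} and the Lipschitz continuity of $\nabla\Ft$ give
\[
 \M(z+d)-\M(z)-g\tr d\le2KE\norm d+\tfrac L2\norm d^2\le\bigl(4K+\tfrac L2\bigr)\norm d^2.
\]
By \eqref{eq:angle} and $\norm d\le tc_2'\norm g$, the trial is accepted whenever
\[
 t\le t_{\rm suf}:=\frac{(1-\sigma)\mu}{(4K+L/2)c_2'}.
\]
The trial with index $i$ is at most $t^0\theta^i$, which bounds the number of trials. Inequality \eqref{eq:decrease} follows from the acceptance test, \eqref{eq:angle}, and $\norm g\ge\norm d/(t^0c_2')$.

Suppose the stage ends in Step 2. If $s=0$, then $g=0$. If $s\ne0$ and no trial was made, then $t^0\norm s<E/2$, because $h\ge E$. Otherwise the last trial had $t>t_{\rm suf}$ and $\theta t\norm s<E/2$. In every case,
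\[
 c_1'\norm g\le\norm s\le\frac{E}{2\min\{t^0,\theta t_{\rm suf}\}}.\qedhere
\]
\end{proof}

\section{Convergence and complexity analysis}\label{sec:conv}

A single stage describes what can be achieved with tolerances that are never tightened. Convergence then follows by combining stages. A \emph{model evaluation} means one evaluation of $\M$ or $\nabla\M$.

\subsection{Fixed tolerances}

\begin{theorem}[Stationarity at fixed tolerances]\label{thm:stage}
Consider a stage that starts at $x_1$, and put $\Delta=\Ft(x_1)-\Ft_{\inf}$. The stage ends after at most $C(1+\Delta/V)$ solver calls and $C(V+\Delta)/E^2$ model evaluations. Its output satisfies
\[
 \norm{\nabla\Ft(\hat z)}\le CE.
\]
Moreover, if $z$ and $z'$ are iterates of the stage and $z'$ comes later, then
\begin{equation}\label{eq:quasi}
 \Ft(z')\le\Ft(z)+4KV.
\end{equation}
\end{theorem}
\begin{proof}
Let $\M_1,\M_2,\dots$ be the models used in Step 2, with centers $x_1,x_2,\dots$, and put $v_i=\M_i(x_i)$. Step 3 and Theorem~\ref{thm:main} give
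\[
 v_{i+1}\le v_i-V,\qquad v_1\le\Ft(x_1)+KV,\qquad v_i\ge\Ft_{\inf}-KV.
\]
The number $q$ of these models is therefore at most $1+2K+\Delta/V$. At most $q+1$ models are built, each with $\binom{m+p}{p}$ calls. This proves the bound on solver calls.

Each model is bounded below on its ball, so \eqref{eq:decrease} allows only finitely many steps on it. Hence the stage ends. Let $x_{q+1}$ be its last iterate. Then
\[
 \sum_{i=1}^q\bigl[\M_i(x_i)-\M_i(x_{i+1})\bigr]\le\Delta+2KqV\le C(V+\Delta).
\]
By \eqref{eq:decrease}, at most $C(V+\Delta)/E^2$ steps are accepted. Each needs at most $C$ model evaluations, including those in Step 3. A final unsuccessful search is absorbed in the bound because $V/E^2\ge1$ by \eqref{eq:order}.

If the stage ends in Step 2, the last model gradient has norm at most $CE$. If it ends in Step 3, then
\[
 \M_q(x_{q+1})\ge\M^+(x_{q+1})-2KV>\M_q(x_q)-(1+2K)V.
\]
The steps taken on $\M_q$ have total length at least $h/2$. By \eqref{eq:decrease}, one of them has
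\[
 \norm g\le\frac{2(1+2K)V}{\sigma\mu h}\le CE.
\]
In both cases, Theorem~\ref{thm:main} yields $\norm{\nabla\Ft(\hat z)}\le CE$.

Finally, let $z$ belong to the run of iterates from $x_i$ to $x_{i+1}$. The model $\M_i$ decreases along this run. Every later point of the run, including $x_{i+1}$, thus has objective value at most $\Ft(z)+2KV$. If $z'$ belongs to a run with index $l>i$, then
\[
 \Ft(z')\le v_l+KV\le v_{i+1}+KV\le\Ft(x_{i+1})+2KV.
\]
This proves \eqref{eq:quasi}.
\end{proof}

\subsection{Diminishing tolerances}

Let $z_0,z_1,\dots$ list the initial point and the accepted iterates of all stages.

\begin{theorem}[Convergence for diminishing tolerances]\label{thm:conv}
Suppose $\sum_jV_j<\infty$. If the sequence $(z_k)$ is finite, its last element is stationary. Otherwise $\nabla\Ft(z_k)\to0$, and every limit point is stationary.
\end{theorem}
\begin{proof}
By \eqref{eq:order}, $E_j\to0$, so Theorem~\ref{thm:stage} gives $\nabla\Ft(\hat z_j)\to0$. If $(z_k)$ is finite, $\hat z_j$ eventually equals its last element, which is therefore stationary.

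Suppose $(z_k)$ is infinite. The indices of the outputs $\hat z_j$ tend to infinity, so $\liminf_k\norm{\nabla\Ft(z_k)}=0$. Let $j(k)$ be the stage in which $d_k=z_{k+1}-z_k$ is accepted. Stages are finite, and hence $j(k)\to\infty$. By \eqref{eq:quasi},
\[
 \Ft(z_l)\le\Ft(z_k)+4K\sum_{j\ge j(k)}V_j,\qquad l\ge k.
\]
Together with lower boundedness, this shows that $\Ft(z_k)$ converges.

The rest is the standard crossing argument. Assume that $\norm{\nabla\Ft(z_k)}\ge2\eps>0$ for infinitely many $k$. For such a $k$, let $l>k$ be the first index with $\norm{\nabla\Ft(z_l)}<\eps$. The difference between a model and $\Ft$ is $KE$-Lipschitz on its ball. For $k\le i<l$ and large $k$, inequality \eqref{eq:decrease} therefore gives
\[
 \Ft(z_i)-\Ft(z_{i+1})\ge\bigl(\sigma\mu\eps-2KE_{j(i)}\bigr)\norm{d_i}\ge\tfrac12\sigma\mu\eps\norm{d_i}.
\]
Since $\norm{z_l-z_k}\ge\eps/L$, summation yields $\Ft(z_k)-\Ft(z_l)\ge\sigma\mu\eps^2/(2L)$. This contradicts the convergence of the values. Thus $\nabla\Ft(z_k)\to0$. Limit points lie in $\Omega$ by Assumption~\ref{ass:dom}, and they are stationary because $\nabla\Ft$ is continuous.
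\end{proof}

\begin{theorem}[Complexity for geometric tolerances]\label{thm:complexity}
Fix any $\gamma_1,\gamma_2\in(0,1]$, and let stage $j$ use
\[
 \tR=\gamma_12^{-(p+1)j},\qquad \tP=\gamma_22^{-pj}.
\]
Put $\Delta_0=\Ft(z_0)-\Ft_{\inf}$. For every $\eps\in(0,1]$, Algorithm~\ref{alg} outputs a point with $\norm{\nabla\Ft}\le\eps$ after at most
\[
 C(1+\Delta_0)\,\eps^{-1-1/(2p)}\ \text{solver calls}
 \quad\text{and}\quad
 C(1+\Delta_0)\,\eps^{-2}\ \text{model evaluations}.
\]
All these calls have $\tR\ge c\,\eps^{(p+1)/(2p)}$ and $\tP\ge c\,\eps^{1/2}$. Here $c$ and $C$ also depend on $\gamma_1$ and $\gamma_2$.
\end{theorem}
\begin{proof}
In stage $j$, $\gamma_22^{-pj}\le\tau\le2^{-pj}$. Hence
\[
 h_j\asymp2^{-j},\qquad V_j\asymp2^{-(2p+1)j},\qquad E_j\asymp2^{-2pj}.
\]
Theorem~\ref{thm:stage} gives $\norm{\nabla\Ft(\hat z_j)}\le C_02^{-2pj}$ for some $C_0\ge1$. Let $J$ be the first index for which this bound is at most $\eps$. Then $2^J\le2(C_0/\eps)^{1/(2p)}$, which proves the claim about the tolerances. By \eqref{eq:quasi}, every stage starts with a gap of at most $\Delta_0+4K\sum_jV_j\le\Delta_0+C$. Summing the two geometric series of costs from Theorem~\ref{thm:stage} over $j\le J$ finishes the proof.
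\end{proof}

\section{Lower bounds for prescribed tolerances}\label{sec:lower}

The lower bounds already hold for residuals $R(z,y)=Ay-b(z)$ with a constant matrix. A \emph{method with $N$ additional products} is a deterministic procedure that knows $F$ and $b$ completely and stops after finitely many operations of two kinds.
\begin{itemize}
\item It may call the solver at any design, with the prescribed tolerances. It receives $y$, $\psi$, $Ay$, and $A\tr\psi$.
\item At most $N$ times, it may choose any $v\in\RR^n$ and receive $Av$ and $A\tr v$.
\end{itemize}
By linearity, the first operation allows $\Lag$ and its gradient to be evaluated at all linear combinations of returned states and of returned adjoints. Thus \eqref{eq:corrected}, and a stage of Algorithm~\ref{alg} with $s=-g$, are methods with $N=0$. Some bound on $N$ is necessary, since with enough products a method could solve the equations itself to tighter tolerances.

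Throughout this section, $\kappa\ge2$ and $r=1-1/\kappa$.

\subsection{Optimality of the error estimate}

\begin{theorem}[Lower bound for gradients and stationarity]\label{thm:lower}
Let $p,m\ge1$, $N\ge0$, $n\ge3N+2$, and $\tR,\tP\in(0,1]$. Put $\delta=r^{2N+1}$. For every method with $N$ additional products, there are two problems on $\Omega=\RR^m$, with admissible solvers, on which the method receives identical data and whose reduced objectives satisfy
\[
 \max_\pm\norm{g-\nabla\Ft_\pm(0)}\ge\frac{\delta E}{16},\qquad
 \max_\pm\norm{\nabla\Ft_\pm(z)}\ge\frac{\delta E}{16}
 \qquad\text{for all }g,z\in\RR^m.
\]
Both problems satisfy Assumptions~\ref{ass:reg} and~\ref{ass:branch}, with $\Lambda_\rho$ depending only on $p$, $\kappa$, and $\rho$, and $\sup\Ft_\pm-\inf\Ft_\pm\le3$.
\end{theorem}
\begin{proof}
Fix orthonormal vectors $e_0,f_0\in\RR^n$. The two problems share $F$ and $b$. Their matrices, constructed at the end of the proof, satisfy
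\begin{equation}\label{eq:A}
 \norm{A_\pm}\le2,\qquad \norm{A_\pm^{-1}}\le\kappa,\qquad A_\pm f_0=f_0,\qquad f_0\tr A_\pm^{-1}e_0=\pm\delta.
\end{equation}
Let $h$ and $V$ be as in \eqref{eq:scales}. Write $\omega=f_0\tr y$, and let $\phi$ be the first coordinate of $z$ divided by $h$. The data will be chosen so that
\begin{equation}\label{eq:pair}
 \Ft_\pm(z)=\text{const}+B(\cos\phi\pm\sin\phi),\qquad \delta V/16\le B\le h^{p+1}.
\end{equation}

\emph{Case 1: $h<\tau^{1/p}$.} Then $\tR=h^{p+1}$. Also $\tau=\tP$, because $\tau=\tR$ would give $\tau^{1/p}\le\tR^{1/(p+1)}$. Take
\[
 b=\tR(\sin\phi)\,e_0,\qquad F=\tau\omega+B\cos\phi,\qquad B=\delta V.
\]
The exact state has $\omega=\pm\delta\tR\sin\phi$, which gives \eqref{eq:pair}. The solver returns $y=\psi=0$, and this pair satisfies \eqref{eq:solver}.

\emph{Case 2: $h=\tau^{1/p}$.} Then $\tau h=h^{p+1}$ and $\tR\le h$. Take
\[
 b=\frac{\tR}{2}e_0,\qquad
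 F=\frac{\omega^2}{2}+\frac{\tau h}{4}\sin\phi\,\sin\frac{\omega}{h}+B\cos\phi,\qquad
 B=\frac{\tau h}{4}\sin\frac{\delta\tR}{2h}.
\]
The exact state has $\omega=\pm\delta\tR/2$. Since $\sin t\ge t/2$ on $[0,1]$, \eqref{eq:pair} holds. Moreover,
\[
 \nabla_yF=\Bigl[\omega+\frac\tau4\sin\phi\,\cos\frac\omega h\Bigr]f_0.
\]
If $\tau=\tP$, the pair $y=\psi=0$ is admissible, and the solver returns it. Otherwise $\tau=\tR$. By the intermediate value theorem, the bracket has a zero $\omega(z)\in[-\tau/4,\tau/4]$. The solver returns $y=\omega(z)f_0$ and $\psi=0$. The adjoint residual is zero, and the state residual has norm at most $3\tR/4$ because $A_\pm y=y$.

\emph{Regularity and separation.} In both cases, each oscillating term has amplitude at most $h^{p+1}$ and frequency $1/h$. Its derivatives up to order $p+1$ are therefore bounded in terms of $p$ alone. On the tube of radius $\rho$, $|\omega|\le\kappa+\rho$. This proves the regularity claim. By \eqref{eq:pair}, the oscillation of $\Ft_\pm$ is $2\sqrt2B\le3$, and its first partial derivative is
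\[
 (B/h)(-\sin\phi\pm\cos\phi).
\]
At $z=0$ the two values are $\pm B/h$. At any $z$, the larger absolute value is $(B/h)(|\sin\phi|+|\cos\phi|)\ge B/h$. Since $B/h\ge\delta E/16$, both inequalities follow.

\emph{Construction of the matrices.} The solver answers above, including $Ay=y$ and $A\tr\psi=0$, are the same for all matrices satisfying \eqref{eq:A}. Run the method with these answers. When it submits its $i$th additional vector $v_i$, choose orthonormal $e_i,f_i$ orthogonal to $v_1,\dots,v_i$ and to all earlier $e_j,f_j$. This is possible because $n\ge3i+2$. Answer with
\begin{equation}\label{eq:answers}
\begin{aligned}
 Av_i&=v_i-r\sum_{0\le j<i}(e_j\tr v_i)e_{j+1}-r\sum_{1\le j<i}(f_j\tr v_i)f_{j-1},\\
 A\tr v_i&=v_i-r\sum_{1\le j<i}(e_j\tr v_i)e_{j-1}-r\sum_{0\le j<i}(f_j\tr v_i)f_{j+1}.
\end{aligned}
\end{equation}
If fewer than $N$ products are requested, complete the orthonormal family by the same rule with $v_i=0$. Define
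\[
 Q_\pm=\sum_{j=0}^{N-1}e_{j+1}e_j\tr\ \pm\ f_Ne_N\tr+\sum_{j=1}^{N}f_{j-1}f_j\tr,\qquad A_\pm=I-rQ_\pm.
\]
Since $v_i$ is orthogonal to $e_j$ and $f_j$ for $j\ge i$, both matrices reproduce \eqref{eq:answers}. The matrix $Q_\pm$ shifts the orthonormal chain $e_0,\dots,e_N,f_N,\dots,f_0$ by one position, with the sign $\pm$ on the middle link. Hence $\norm{Q_\pm}=1$ and $Q_\pm f_0=0$. The series $A_\pm^{-1}=\sum_{k\ge0}r^kQ_\pm^k$ now gives \eqref{eq:A}.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:stage}, and~\ref{thm:lower} show that, for fixed $N$, the best worst-case gradient error and the best guaranteed stationarity level are both of order $E$. Allowing $N=o(\log(1/E))$ changes no exponent, because then $\delta=E^{o(1)}$.

In particular, let $\tR=\eps^{a_1}$ and $\tP=\eps^{a_2}$ with $a_1,a_2\ge0$, and put $a=\min\{a_1,a_2\}$. For fixed $N$, accuracy $O(\eps)$ can be guaranteed as $\eps\to0$ if and only if
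\[
 a+\frac{p}{p+1}\,a_1\ge1\qquad\text{and}\qquad a_1+\frac{p-1}{p}\,a\ge1.
\]
The exponents $a_1=(p+1)/(2p)$ and $a_2=1/2$ of Theorem~\ref{thm:complexity} give equality in both conditions. Neither can be lowered while the other is kept. For equal tolerances, the smallest admissible exponent is $p/(2p-1)$.

\subsection{Necessity of the stencil}

The corrected gradient uses a number of solves that grows with $m$. The last result shows that this cannot be avoided.

\begin{proposition}[Linear error with few calls]\label{prop:few}
Consider a method with $N$ additional products that calls the solver at no more than $k$ designs other than $0$. Suppose $k+N<m$ and $n\ge m+2N+1$. Then its estimate of $\nabla\Ft(0)$ has error at least $r^{N+1}\tau$ on some problem on $\Omega=\{\norm z<2\}$. This problem satisfies Assumptions~\ref{ass:reg} and~\ref{ass:branch} for every $p$, with $\Lambda_\rho$ depending only on $\kappa$ and $\rho$.
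\end{proposition}
\begin{proof}
Fix $U\in\RR^{n\times m}$ with orthonormal columns and a unit vector $f_0$ orthogonal to its range. At the $i$th additional product, choose a unit vector $f_i$ orthogonal to the range of $U$, to $f_0,\dots,f_{i-1}$, and to $v_1,\dots,v_i$. Pad with zero queries if necessary. After the run, choose a unit vector $w\in\RR^m$ orthogonal to all queried designs and to $U\tr v_1,\dots,U\tr v_N$. This is possible because $k+N<m$. Define
\[
 H_\pm=I-r\Bigl(\sum_{j=1}^Nf_{j-1}f_j\tr\pm f_N(Uw)\tr\Bigr).
\]
The products $H_\pm v_i$ and $H_\pm\tr v_i$ are given by \eqref{eq:answers} without the terms in $e_j$. They can therefore be supplied during the run, and they do not depend on $w$ or on the sign. As before, $\norm{H_\pm}\le2$ and $\norm{H_\pm^{-1}}\le\kappa$. At every queried design, $H_\pm Uz=Uz$, while for all $z$,
\[
 f_0\tr H_\pm^{-1}Uz=\pm r^{N+1}w\tr z.
\]
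If $\tau=\tP$, take $A=H_\pm$, $b=Uz$, and $F=\tau f_0\tr y$, and return $(y,\psi)=(Uz,0)$. Otherwise take $A=H_\pm\tr$, $b=\tau f_0$, and $F=(Uz)\tr y$, and return $(y,\psi)=(0,Uz)$. In each case the outputs satisfy \eqref{eq:solver}, and the data received are the same for both signs. The regularity bounds hold because $R$ is affine, $F$ is linear or bilinear, and $\norm u\le2\kappa$. Finally, $\nabla\Ft_\pm(0)=\pm r^{N+1}\tau w$, so one of the signs gives the stated error.
\end{proof}

For equal tolerances, $p\ge2$, and $N=0$, the threshold is exact. Calls at $m-1$ additional designs leave an error of at least $\tau/2$. With $m$ additional designs, Lemma~\ref{lem:product} with $\nu=1$ and $h=\tau^{1/2}$ gives an error $O(\tau^{3/2})$.

\section{Conclusion}\label{sec:concl}

This paper identified the accuracy that inexact state and adjoint solves can support. Inserting their interpolants into the Lagrangian replaces the linear gradient-error bound by \eqref{eq:E}, for affine and nonlinear residuals alike. The lower bound shows that this order is optimal among deterministic methods for every smoothness order and every pair of tolerances.

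The same model gives a convergent general direction method without known constants or exact objective values. An adjoint tolerance of order $\eps^{1/2}$ suffices, and the number of solves is $O(\eps^{-1-1/(2p)})$. Each model costs $\binom{m+p}{p}$ solves, so the approach is intended for few design variables and expensive states. Optimality has been proved for the error law and the tolerance exponents. Whether the total number of solves is also optimal remains open.

\end{document}
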